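# How Change-Time Privacy Can Depend on the Input of a Stable MIMO System

Claude

*Autonomous unpublished manuscript*

**Abstract—** An eavesdropper on a cyber-physical system may try to learn when a step input was applied. An existing design chooses the step so that a Chapman-Robbins lower bound on the eavesdropper's variance is large. This paper asks how the smallest variance itself can depend on the step. The system is stable and linear, it is observed over an infinite horizon in white Gaussian noise, and the estimators are either unbiased or shift-equivariant. Scaling the step by $c$, with $|c|\ge1$, divides the smallest variance by at least $c^2$. If the numbers of states and sensors are unrestricted, there is no other constraint: every positive continuous function with this property is a locally uniform limit of rescaled smallest variances. The direction selected by the bound can be almost the least private one. For unbiased estimators, the best privacy over unit steps is NP-hard to approximate. A three-state example is solved in closed form.

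## I. Introduction

Buildings, factories and power grids report their state through networks of sensors, and anyone who listens can learn when things happen. A rise in CO₂, for example, shows when a resident came home. Noise limits such inferences. Its effect has been measured through differential privacy [3] and Fisher information [4], and the privacy of abrupt changes has been studied for Markov processes [5] and for locally randomized data [6].

Alisic, Molinari, Paré and Sandberg [1], [2] define the privacy of a step input as the smallest variance with which its change time can be estimated. They bound this variance from below by the Chapman-Robbins (CR) inequality [7], which has since also been used to certify the confidentiality of neural network features [8]. With several actuators, the designer can choose the direction of the step, and [1] selects an eigenvector that maximizes the bound. In the building example of [1], however, the bound ranks the bathroom above the kitchen, while a simulated attack gives the opposite order. The authors suggest that their estimator may be suboptimal. This raises the question of what privacy looks like, as a function of the input, when the attacker is optimal.

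Estimation theory gives partial information. Barankin characterized the smallest variance of an unbiased estimator [9], and his bound has been applied to time delays [10] and change points [11]. The error can drop abruptly as the signal-to-noise ratio grows, as in narrow-band delay estimation [12], and superposition codes produce several such drops [13]. These works give bounds and examples. We are not aware of an earlier description of all the dependencies that can occur.

We give such a description for stable systems observed over an infinite horizon, for both unbiased and shift-equivariant estimators. Along each line through the origin, privacy obeys a scaling law. Up to a constant factor and an arbitrarily small error, every positive continuous function that obeys this law is realized on a given compact set of nonzero inputs by some system, possibly of very large order. The same system can be given a CR bound that favors any chosen direction. The scaling law adapts a known argument, and the converse is the main contribution.

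Section II poses two problems, which are answered in Section III. Section IV works out a small example, and the main construction is in the Appendix.

## II. Problem Formulation

Let the model $M$ be
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+e_k,\qquad k\in\mathbb Z, \tag{1}$$
where $e_k$ is white Gaussian noise. After whitening the outputs, its covariance is $I$. The input is zero for $k<k^*$ and equals $u\in\mathbb R^p\setminus\{0\}$ for $k\ge k^*$, and $x_k=0$ for $k\le k^*$. Thus $y_k=s_{k-k^*}+e_k$, where $s$ is the step response.

Throughout, $A$ is Schur stable and $C(I-A)^{-1}B$ has full column rank, so every step is visible at steady state. Define
$$D_u(\tau)=\sum_k\|s_k-s_{k-\tau}\|^2=u^\top\mathcal S(\tau)u .$$
This function is even in $\tau$ and grows linearly. On an infinite horizon, the bound of [1] for unbiased estimators is
$$\mathcal B_u=\sup_{\tau\ge1}\frac{\tau^2}{\mathrm e^{D_u(\tau)}-1}. \tag{2}$$

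The attacker knows $M$ and $u$, and applies a real-valued estimator $\psi$ to the record $Y=(y_k)_{k\in\mathbb Z}$. We write $\mathbb P_t$ and $\mathbb E_t$ when $k^*=t$. The estimator is *unbiased* if $\mathbb E_t\psi=t$ for all $t$. It is *equivariant* if delaying the record by one sample increases $\psi$ by one, almost surely.

**Definition 1.** The *unbiased privacy* and the *equivariant privacy* of $u$ are
$$V_u=\inf_{\psi\text{ unbiased}}\mathbb E_0\psi^2,\qquad R_u=\inf_{\psi\text{ equivariant}}\mathbb E_0\psi^2 .$$

The first quantity is the privacy of [1] with zero bias. It allows the estimator to be tuned to the true change time. The second is the Pitman risk, which describes an attacker who treats all change times alike. An equivariant estimator becomes unbiased when its mean under $\mathbb P_0$ is subtracted, so
$$\mathcal B_u\le V_u\le R_u .$$

**Problem 1.** Which functions of $u$ can arise as $V_u$, and which as $R_u$?

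**Problem 2.** Does maximizing $\mathcal B_u$ over unit vectors give a nearly most private direction? If not, can the best privacy be approximated efficiently?

A change of time unit multiplies all variances by the same factor, so we allow such a factor in Problem 1.

## III. Main Results

**Definition 2.** A function $v:\mathbb R^p\setminus\{0\}\to(0,\infty)$ is *admissible* if
$$c^2v(cu)\le v(u)\qquad\text{for all }u\text{ and all real }c\text{ with }|c|\ge1. \tag{3}$$

Admissible functions are even. Condition (3) does not relate two inputs unless they are parallel.

**Theorem 1.** *For a continuous function $v:\mathbb R^p\setminus\{0\}\to(0,\infty)$, the following are equivalent.*

1. *The function $v$ is admissible.*
2. *There are models $M_j$ with $p$ inputs, and constants $\eta_j>0$, such that $\eta_jV_u(M_j)\to v(u)$ uniformly on compact sets.*
3. *Statement 2 holds with $R_u$ in place of $V_u$.*

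Multiplying the noise variance by $\sigma^2$ is equivalent to replacing $u$ by $u/\sigma$. Doubling the noise variance therefore at least doubles the privacy. The theorem also shows that privacy can have arbitrarily many local maxima in the direction of $u$.

The converse part of Theorem 1 follows from a result that controls all three quantities at once.

**Theorem 2.** *Let $v$ and $r$ be continuous and admissible, with*
$$8\,r(\sqrt8\,u)\ge v(u)\quad\text{for all }u. \tag{4}$$
*Let $\mathcal U\subset\mathbb R^p\setminus\{0\}$ be compact, and let $Q\succ0$ satisfy $1/(u^\top Qu)<v(u)$ on $\mathcal U$. For every $\varepsilon>0$, there are a model (1) and a constant $\eta>0$ such that, for all $u\in\mathcal U$,*
$$\Big|\eta\mathcal B_u-\frac1{u^\top Qu}\Big|<\varepsilon,\qquad|\eta V_u-v(u)|<\varepsilon,\qquad|\eta R_u-r(u)|<\varepsilon .$$

*Proof.* The construction is given in the Appendix. ∎

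The construction uses lightly damped oscillators whose phases measure the change time precisely. Each phase is offset by an amount that depends on the change time modulo many primes. Other modes reveal these residues, but only if $u$ lies outside certain ellipsoids. The choice of ellipsoids thus determines how many oscillators the attacker can use at each input.

### A. Exact Privacy and Its Scaling

We first need a formula for $V_u$. Integrals over the circle are taken with respect to $d\omega/2\pi$. A random angle $\Theta$ with a positive $C^1$ density $f$ has Fisher information
$$I(\Theta)=\int\frac{(f')^2}{f}=\sup_\varphi\big\{2\,\mathbb E\varphi'(\Theta)-\mathbb E\varphi(\Theta)^2\big\}, \tag{5}$$
where $\varphi$ ranges over periodic $C^1$ functions. The second form follows by integration by parts. It shows that $I$ is convex in the law of $\Theta$, and hence does not increase when an independent angle is added.

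The next lemma is a discrete-time version of Swerling's Fourier evaluation of the Barankin bound [10].

**Lemma 1.** *Let $\rho(\tau)=\mathrm e^{-D_u(\tau)/2}$. Then $f(\omega)=\sum_\tau\rho(\tau)\mathrm e^{i\tau\omega}$ is an even, positive probability density, and $V_u=\int(f')^2/f$.*

*Proof.* The sequence $\mu_t=(s_{k-t}-s_k)_k$ is square summable. Hence $\mathbb P_t$ is equivalent to $\mathbb P_0$, and the likelihood ratios $\Lambda_t$ satisfy
$$\mathbb E_0\Lambda_t\Lambda_{t'}=\mathrm e^{\langle\mu_t,\mu_{t'}\rangle}=\frac{\rho(t-t')}{\rho(t)\rho(t')}. \tag{6}$$
So $\rho$ is positive definite and $f\ge0$. Since $\rho$ decays exponentially, $f$ is analytic and has finitely many zeros. It is the self-convolution of the corresponding density for $u/\sqrt2$, and is therefore positive.

By (6), the map $\rho(t)\Lambda_t\mapsto\mathrm e^{it\omega}$ extends to a unitary map from the closed complex span of the $\Lambda_t$ onto $L^2(f)$. Project $\psi\in L^2(\mathbb P_0)$ onto this span and let $g$ be the image of the projection. Then
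$$\|g\|^2\le\mathbb E_0\psi^2,\qquad\rho(t)\,\mathbb E_t\psi=\int g\,\mathrm e^{-it\omega}f. \tag{7}$$
Thus $\psi$ is unbiased exactly when $g=-if'/f$, which gives the lower bound. The real part of the preimage of $-if'/f$ attains it. ∎

**Proposition 1.** *For every model, $V_u$ and $R_u$ satisfy (3). Moreover,*
$$R_u\ge\tfrac14V_{u/2}. \tag{8}$$

The first claim is analogous to the monotonicity in the sample size of Fisher information [14] and of the Pitman risk [15]. Its proof uses maximal correlation, as in [16]. The second claim uses the midpoint idea behind the Weiss-Weinstein bound [17] and Holevo's bounds for covariant measurements [18].

*Proof.* Let $\psi$ be an estimator for the input $u$, with $\mathbb E_0\psi=0$ and finite variance. Let $Y$ be generated by $cu$, where $|c|\ge1$, and let $e'$ be independent white noise. Then $Y/c+\sqrt{1-c^{-2}}\,e'$ has the law of a record generated by $u$. Put
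$$\psi_c(Y)=\mathbb E\big[\psi\big(Y/c+\sqrt{1-c^{-2}}\,e'\big)\,\big|\,Y\big].$$
This estimator is unbiased, or equivariant, whenever $\psi$ is. By Mehler's formula, the operation multiplies the Hermite component of degree $j$ in the noise by $c^{-j}$. The constant component is zero, so $\mathbb E_0\psi_c^2\le c^{-2}\mathbb E_0\psi^2$.

For (8), let $\psi$ be equivariant with $\mathbb E_0\psi^2<\infty$. Let $F(t)$ be its mean when the noise-free output is $(s_k+s_{k-t})/2$. This output is the one that defines $F(-t)$, delayed by $t$ samples. Hence $F(t)-F(-t)=t$.

These outputs differ from $s$ by $\mu_t/2$. Therefore (7) holds with $F(t)$ in place of $\mathbb E_t\psi$, and with the $\rho$ and $f$ of the input $u/2$. It follows that $g(\omega)-g(-\omega)=-if'/f$, and so $V_{u/2}\le4\|g\|^2\le4\,\mathbb E_0\psi^2$. ∎

*Proof of Theorem 1.* Inequality (3) survives rescaling and limits, so Proposition 1 shows that each of statements 2 and 3 implies statement 1.

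Conversely, let $v$ be admissible. Apply Theorem 2 on compact sets that exhaust $\mathbb R^p\setminus\{0\}$, with $\varepsilon\to0$ and with $Q$ a sufficiently large multiple of $I$ for each set. The pair $\big(v(u),\,v(u/\sqrt8)/8\big)$ gives statement 2. The pair $\big(8v(\sqrt8u),\,v(u)\big)$ gives statement 3. ∎

By (8), a jointly realizable pair must satisfy (4) with $8$ replaced by $4$. Theorem 2 therefore describes the joint possibilities only up to this constant, whereas Theorem 1 is exact for each quantity separately.

### B. Most Private Input Directions

Over unit vectors, (2) is maximized by an eigenvector for the smallest eigenvalue of some $\mathcal S(\tau)$. This choice can be very poor.

**Corollary 1.** *Let $p\ge2$, $L>1$ and $\varepsilon>0$. There is a model in which every unit vector $u_*$ that maximizes $\mathcal B_u$ satisfies*
$$V_{u_*}\le(1+\varepsilon)\inf_{\|u\|=1}V_u,\qquad V_{u_*}\le\frac1L\sup_{\|u\|=1}V_u ,$$
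*and the same two inequalities hold for $R_u$.*

*Proof.* Apply Theorem 2 on the unit sphere, with $u^\top Qu=2\|u\|^2-u_1^2$ and
$$v(u)=r(u)=\|u\|^{-2}\big(2+4L(1-u_1^2/\|u\|^2)\big).$$
As the approximation error tends to zero, the maximizers of $\mathcal B_u$ approach the first coordinate axis. There $v$ takes its minimum $2$, while its maximum is $2+4L$. ∎

The exact problem is also computationally hard, even for finite impulse responses.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\max_{\|u\|=1}V_u$ within a factor $p^{1-\varepsilon}$, given rational matrices $A,B,C$ with $A$ nilpotent.*

*Proof.* For every $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $d$ vertices within a factor $d^{1-\varepsilon}$ [19]. We encode independent sets by linear equations, an idea used in [20]. Assume that $d$ is large, let $u=(u_0,\dots,u_d)$, and for each vertex $j\in\{1,\dots,d\}$ put
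$$a_j(u)=d\sum_{i\ge1}u_i^2+d^2(du_j-u_0)^2+d^4\sum_{i\sim j}u_i^2 .$$
We claim that $\Psi(u)=\sum_j\mathrm e^{-2a_j(u)}$ satisfies
$$\mathrm e^{-2}\alpha\le\max_{\|u\|=1}\Psi(u)\le\alpha+1. \tag{9}$$
For the lower bound, take $u_j=u_0/d$ on a largest independent set and $u_j=0$ at the other vertices. Then $a_j\le1$ on that set.

For the upper bound, suppose that two adjacent vertices $i,j$ have $a_i,a_j\le\log d$. Then $u_0^2\ge1-(\log d)/d$, while $|du_j-u_0|$ and $|du_j|$ are both at most $\sqrt{\log d}/d$. This is impossible. The vertices with $a_j\le\log d$ thus form an independent set, and the others contribute at most $1/d$ to $\Psi$.

Now let $b=d^5$. The form $b\|u\|^2-a_j(u)$ equals $d^3(u_0+u_j)^2$ plus a diagonal form with integer coefficients in $[0,b]$. So it is a sum of polynomially many squares of integer linear forms, and the same is true of $2\sum_ja_j$. Use the following sensors.

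- For each square $\ell(u)^2$ in $b\|u\|^2-a_j$, one sensor has step response $\ell(u)$ at $k=1$ and at $k=1+d+j$, and zero otherwise.
- For each square $\ell(u)^2$ in $2\sum_ja_j$, one sensor has step response $\ell(u)$ at $k=1$ only.
- Another $p$ sensors have step response $u/d$ for all $k\ge1$.

A shift register of polynomial size realizes these responses. For $\|u\|=1$ and $\tau\ge1$,
$$D_u(\tau)=\frac{\tau}{d^2}+4db-2\sum_j(b-a_j(u))\,\mathbf 1\{\tau=d+j\}.$$
Since $D_u(\tau)\ge\tau/d^2+2b$, the density in Lemma 1 is $1+o(1)$, uniformly in $\omega$ and $u$. Parseval's identity then gives
$$V_u=(2+o(1))\sum_{\tau\ge1}\tau^2\mathrm e^{-D_u(\tau)}.$$
The lags $d+j$ contribute $d^2\mathrm e^{2b-4db}\Psi(u)$, up to absolute constant factors. All other lags contribute $O(d^6\mathrm e^{-4db})$. By (9), $\max V_u$ is within an absolute constant factor of $d^2\mathrm e^{2b-4db}\alpha$. ∎

In these models, only the lags $\tau\le2d^2$ matter in (2). The CR bound is thus maximized by solving polynomially many eigenvalue problems, although the exact privacy is hard to approximate. The variances in the reduction are exponentially small, so Theorem 3 concerns relative accuracy.

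## IV. Numerical Results

The models of Theorem 2 are large, but the bound can already select the wrong direction with three states. Take two inputs and three sensors. The first two sensors have step responses $\sqrt{0.2}\,u_1$ and $\sqrt{0.002}\,u_2$ for all $k\ge1$. The third has step response $\sqrt5\,u_2$ at $k=1$ and zero afterwards. For $\tau\ne0$,
$$D_u(\tau)=2a|\tau|+2E,\qquad a=0.1u_1^2+0.001u_2^2,\qquad E=5u_2^2 .$$

Define $b>0$ by $\cosh b=\cosh a+\sinh a/(\mathrm e^E-1)$. The density in Lemma 1 is proportional to $(\cosh b-\cos\omega)/(\cosh a-\cos\omega)$. Hence $\log f$ has Fourier coefficients $(\mathrm e^{-a|\tau|}-\mathrm e^{-b|\tau|})/|\tau|$ for $\tau\neq0$. Applying Parseval's identity to $\int f'(\log f)'$ gives
$$V_u=\frac{\mathrm e^{-E}}2\left(\frac1{\sinh^2a}-\frac1{\sinh^2\frac{a+b}2}\right), \tag{10}$$
where the second term is absent if $E=0$.

**Table I.** Values of (2), (10) and the lower bound (8), in squared samples.

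| $u$ | $\mathcal B_u$ | $V_u$ | Lower bound on $R_u$ |
|---|---|---|---|
| $(1,0)$ | 16.2 | 49.8 | 200 |
| $(1,1)/\sqrt2$ | 0.358 | 9.52 | 412 |
| $(0,1)$ | 6.14 | 2790 | $5.72\cdot10^5$ |

On the unit circle, each term of (2) is convex in $u_2^2$, so Table I shows that $(1,0)$ maximizes the bound. Yet the unbiased privacy of $(0,1)$ is about 56 times larger. For that input, no single false change time is easily confused with the true one, but a very large number of them are slightly confusable. The bound (2) takes only one of them into account.

## V. Conclusions

For stable linear systems of unrestricted size, observed over an infinite horizon, the scaling law (3) is the only constraint on how privacy depends on the step, up to rescaling and approximation. This holds for unbiased and for equivariant attackers. The CR bound remains a valid guarantee, but its ranking of two inputs can be wrong by any factor, even against an optimal attacker.

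Two questions are left open. The joint range of $V_u$ and $R_u$ is determined only up to the constant in (4), where $4$ is necessary and $8$ is sufficient. Also, the construction needs many lightly damped modes, so systems of fixed order and thermal networks may obey further laws.

## Appendix: Proof of Theorem 2

### A. Gates and Locks

After a linear change of input coordinates, $Q=I$. Put
$$a(u)=\frac1{\|u\|^2v(u)},\qquad b(u)=\frac1{\|u\|^2r(u)}.$$
These functions are even, continuous and nondecreasing along rays. By (4), $b(u)\le b(\sqrt8u)\le a(u)$.

Choose $\varepsilon'\in(0,1)$ so small that $a<1$ on
$$\mathcal U'=\{tu:u\in\mathcal U,\ |t-1|\le\varepsilon'\},$$
and that these scalings change $v$, $r$ and $\|u\|^{-2}$ by less than $\varepsilon/4$ on $\mathcal U$. Fix a large integer $G$.

A *lock* is a pair $(P,c)$ with $P\succ0$ and $c\ge\sqrt8$. It is *V-shut* at $u$ if $u^\top Pu<1$, and *V-open* if $u^\top Pu>1$. The terms *R-shut* and *R-open* are defined in the same way with threshold $c^2$. A *gate* is a finite set of locks. In either sense, a gate is open if all its locks are open, and shut if at least one is shut.

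We construct gates $g=1,\dots,G$ such that, on $\mathcal U'$,
$$a(u)\le\tfrac{g-1}G\ \Rightarrow\ g\text{ is V-shut},\qquad a(u)\ge\tfrac gG\ \Rightarrow\ g\text{ is V-open}, \tag{11}$$
and likewise with $b$ and R. Let $\mathcal O_a$ and $\mathcal O_b$ be the compact subsets of $\mathcal U'$ on which $a\ge g/G$ and $b\ge g/G$, respectively. Consider $w\in\mathcal U'$.

- If $a(w)\le(g-1)/G$, the segment $[-w,w]$ misses $\mathcal O_a$, and its dilation by $\sqrt8$ misses $\mathcal O_b$. A sufficiently thin ellipsoid $\{u^\top Pu\le1\}$ with $w$ in its interior has the same two properties. Take the lock $(P,\sqrt8)$.
- If $b(w)\le(g-1)/G$, choose an ellipsoid $\{u^\top P'u\le1\}$ that misses $\mathcal O_b$ and has $w$ in its interior. Take the lock $(c^2P',c)$, with $c$ so large that this lock is V-open on all of $\mathcal U'$.

Every such lock is V-open on $\mathcal O_a$ and R-open on $\mathcal O_b$. By compactness, finitely many of them give (11) and its analogue for $b$. Gate 1 has no locks and is always open.

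### B. The Model

The remaining parameters are $\lambda\ge1$, an integer $K$, a frequency $h>0$ and a pole radius $\zeta<1$. Limits, including upper and lower limits, are iterated in the order
$$\zeta\to1,\qquad h\to0,\qquad K\to\infty,\qquad\lambda\to\infty .$$

For a lock $(P,c)$, define $\gamma\ge1$ by $c=\sqrt2(1+\sqrt\gamma)$. Assign to the lock $K$ primes from $[K^\gamma\log K,\ K^\gamma\log^2K]$. By the prime number theorem, this can be done for large $K$ without using any prime twice. Let $N$ be the product of all the primes, and let $\phi_g=2\pi\sum_q1/q$, where the sum is over the primes of gate $g$.

The model has $p$ *level sensors*, with step response $\kappa u$ for $k\ge1$, where $\kappa^2=\lambda^{1/6}h$. Every other group of sensors has a step response of the form
$$\sqrt{1-\zeta^2}\,\zeta^{k-1}\,(O^{-k}\mathbf 1_0)\otimes Fu,\qquad k\ge1,$$
where $O$ is orthogonal and $\mathbf 1_0,\mathbf 1_1,\dots$ are the standard basis vectors. There are two kinds of groups.

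- Each gate $g$ has a *dial*, for which $O$ is the planar rotation by $h+\phi_g$ and $F=\sqrt{\lambda/G}\,I$.
- Each prime $q$ of a lock $(P,c)$ has a *counter*, for which $O$ is the cyclic shift of $\mathbb R^q$ and $F=\sqrt{\log K}\,P^{1/2}$.

These are the step responses of a strictly proper system whose poles have modulus $0$ or $\zeta$. The level sensors give its steady-state gain full column rank.

Call $E=\|Fu\|^2$ the *energy* of a group. A dial has energy $\lambda\beta$, where $\beta=\|u\|^2/G$, and a counter has energy $u^\top Pu\log K$. The noise-free outputs of a group for change times $t$ and $t'$ have inner product
$$\zeta^{|t-t'|}E\,\langle O^t\mathbf 1_0,O^{t'}\mathbf 1_0\rangle. \tag{12}$$
At $\zeta=1$, this is the Gram matrix of the means of the *ideal reading* $\mathcal N(\sqrt E\,O^t\mathbf 1_0,I)$. We identify the plane of a dial with $\mathbb C$.

Fix $u\in\mathcal U'$ and let $\eta=\lambda h^2$. Let $n^-\ge1$ be the number of open gates and $n^+$ the number of gates that are not shut. We will prove
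$$\frac1{\beta n^+}\le\liminf\eta V_u\le\limsup\eta V_u\le\frac1{\beta n^-}, \tag{13}$$
with the gates counted in the V sense. We will also prove the same bounds for $R_u$, with the gates counted in the R sense, and that $\eta\mathcal B_u\to\|u\|^{-2}$.

These claims imply the theorem. By (11), $n^\pm$ differ by at most one from $Ga(u)$ in the V sense, and from $Gb(u)$ in the R sense. For large $G$, the outer terms in (13) are therefore within $\varepsilon/4$ of $v(u)$, or of $r(u)$, throughout $\mathcal U'$.

To obtain uniformity in $u$, note that the three quantities cannot increase when $\|u\|$ and all the energies increase. For $\mathcal B_u$ this follows from (12). For $V_u$ and $R_u$, the attacker can simulate the weaker record by rotating, attenuating and adding noise in each group, and can then average over the added noise. Each $w\in\mathcal U$ has a neighborhood, independent of $\lambda,K,h,\zeta$, in which $\|u\|$ and all energies lie between their values at $(1-\varepsilon')w$ and $(1+\varepsilon')w$. Shrink it so that the three target functions vary by less than $\varepsilon/4$ on it, and take a finite subcover of $\mathcal U$. The claims are then needed at only finitely many inputs, for which one choice of parameters suffices.

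### C. Reading a Lock

**Lemma 2.** *For the primes $q$ of a lock $(P,c)$, let $\ell_q\in\mathbb Z_q$ be independent and uniform. Given these residues, let $Z_q\sim\mathcal N(\sqrt E\,\mathbf 1_{\ell_q},I)$ be independent, where $E=\theta\log K$ and $\theta>0$ is fixed. Let $K\to\infty$.*

1. *If $\theta>c^2$, then with probability tending to one, every $Z_q$ has its largest coordinate at $\ell_q$.*
2. *If $\theta<c^2$, put $\Phi=2\pi\sum_q\ell_q/q$ and $Z=\sqrt{E_0}\,\mathrm e^{i(x+\Phi)}+\nu$, where $E_0$ is fixed and $\nu$ is an independent standard Gaussian vector in the plane. Then, uniformly in $x$, the joint law of $Z$ and the $Z_q$ is within $o(1)$ in total variation of a law that does not depend on $x$.*

*Proof.* Let $p_q$ be the probability that the largest coordinate is not at $\ell_q$. It does not depend on the value of $\ell_q$. The bounds on $p_q$ below are the classical ones for orthogonal signals [21].

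Condition on the value $y$ of the true coordinate. For $\sigma\in(0,1]$ and $t>0$, the union and Chernoff bounds limit the conditional error probability to $(q\,\mathrm e^{-ty+t^2/2})^\sigma$. Averaging over $y$, with $t=\sqrt E/(1+\sigma)$ and $\sigma=\gamma^{-1/2}$, gives
$$p_q\le q^\sigma\mathrm e^{-\sigma E/(2+2\sigma)}=K^{\sqrt\gamma-\theta/(2+2\sqrt\gamma)+o(1)}.$$
This is $o(1/K)$ when $\theta>c^2$, which proves part 1.

Now let $\theta=\sigma^2c^2$ with $0<\sigma<1$. An error occurs if the noise in the true coordinate is below $-\sigma\sqrt{2\log K}$ and some other coordinate exceeds $\sigma\sqrt{2\gamma\log K}$. These events are independent. The first has probability $K^{-\sigma^2+o(1)}$, and the probability of the second tends to one. Hence $\sum_qp_q\to\infty$.

Draw $\ell'_q$ from the posterior law of $\ell_q$ given $Z_q$. The largest coordinate is the optimal guess, so $\mathbb P(\ell_q'=\ell_q)\le1-p_q$. By permutation symmetry, $\ell_q-\ell_q'$ is uniform on the nonzero residues when it is nonzero. For an integer $j$ that is not divisible by $q$, it follows that
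$$\mathbb E\big|\mathbb E[\mathrm e^{2\pi ij\ell_q/q}\mid Z_q]\big|^2=\mathbb P(\ell_q'=\ell_q)-\frac{\mathbb P(\ell_q'\ne\ell_q)}{q-1}\le1-p_q .$$
By independence, for each fixed $j\ne0$ and large $K$,
$$\mathbb E\big|\mathbb E[\mathrm e^{ij\Phi}\mid(Z_q)_q]\big|^2\le\prod_q(1-p_q)\to0. \tag{14}$$

The density of $\sqrt{E_0}\,\mathrm e^{i\phi}+\nu$ is a $C^2$ function of $\phi$ with values in $L^1$. It therefore has a Fourier series $\sum_jf_j\mathrm e^{ij\phi}$ with $\sum_j\|f_j\|_1<\infty$. Compare the joint law in part 2 with the law in which $Z$ is independent of the $Z_q$ and has density $f_0$. Their distance is at most
$$\sum_{j\ne0}\|f_j\|_1\,\mathbb E\big|\mathbb E[\mathrm e^{ij\Phi}\mid(Z_q)_q]\big|,$$
which tends to zero by (14) and dominated convergence. ∎

### D. Equivariant Privacy

In this part, open and shut are meant in the R sense.

*Upper bound.* Let $k^*=0$. Project the level sensors onto $u/\|u\|$ to obtain a scalar sequence $z_k$, which has a step of height $\alpha=\kappa\|u\|$. Let $\hat k$ be the almost surely unique minimizer of the two-sided random walk whose increment from $k-1$ to $k$ is $z_k-\alpha/2$. This estimator is equivariant.

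At distance $j$ on either side of zero, the walk exceeds its value at zero by $j\alpha/2+S_j$, where $S_j$ is a standard Gaussian random walk. The maximal inequality for the martingale $\exp(-\alpha S_j/2-\alpha^2j/8)$ gives
$$\mathbb P_0(|h\hat k|\ge x)\le2\exp\big(-\lambda^{1/6}\|u\|^2x/8\big),\qquad x>0. \tag{15}$$

In every other group, project the second tensor factor onto $Fu/\|Fu\|$, call the result $\tilde y_k$, and compute
$$\sqrt{1-\zeta^2}\sum_{k\ge1}\zeta^{k-1}O^k\tilde y_{\hat k+k}.$$
These statistics do not change when the record is delayed. Given $\hat k=-t$, they are independent with laws $\mathcal N(\zeta^{|t|}\sqrt E\,O^t\mathbf 1_0,I)$. Our estimator will be $\hat k$ plus a bounded function of them. By dominated convergence, its limiting risk as $\zeta\to1$ can be computed with ideal readings.

For each counter of an open gate, let $\hat\ell_q$ be the index of the largest coordinate. Multiply the dial reading of that gate by $\exp(-2\pi i\sum_q\hat\ell_q/q)$. Add the results over the open gates, divide by $\sqrt{n^-}$, and call the outcome $\bar Z$. The estimator
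$$\psi=\hat k+h^{-1}\operatorname{Arg}\bar Z$$
is equivariant and satisfies $|h\psi|\le|h\hat k|+\pi$.

By Lemma 2, all $\hat\ell_q$ equal $t\bmod q$ with probability tending to one as $K\to\infty$, uniformly in $h$ and $t$. In that case
$$\bar Z=\mathrm e^{iht}\big(\sqrt{\lambda\beta n^-}+\nu\big),$$
where $\nu$ is a standard Gaussian vector in the plane. Put $\vartheta=\operatorname{Arg}(\sqrt{\lambda\beta n^-}+\nu)$. Then $|\vartheta|\le\pi|\nu|/\sqrt{\lambda\beta n^-}$, and dominated convergence gives $\lambda\mathbb E\vartheta^2\to1/(\beta n^-)$.

If the counters are read correctly, $|ht|<1$ and $|\vartheta|<1$, then $h\psi=\vartheta$. After $K\to\infty$, the complementary event has probability $O(\lambda^{-3})$. By (15) and the Cauchy-Schwarz inequality, it contributes $O(\lambda^{-3/2})$ to $\mathbb E_0(h\psi)^2$. Hence $\limsup\eta R_u\le1/(\beta n^-)$.

The same argument applies to the *plain model*, which consists of the level sensors and $n\ge1$ dials with $\phi_g=0$. For this model,
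$$\limsup\eta R_u^{\rm plain}\le\frac1{\beta n}. \tag{16}$$

*Lower bound.* Select one shut lock in each shut gate, and let $N_1$ be the product of the primes of the selected locks. Let $T$ be uniform on $\{jN/N_1:0\le j<N_1\}$. By the Chinese remainder theorem, the residues of $T$ are independent and uniform modulo these primes, and zero modulo all the other assigned primes.

Put $\delta=\lambda^{-2/3}$, and let $\tau$ be a multiple of $N$ such that $h\tau\to\delta$ as $h\to0$. Let $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_\tau$ be the laws of the record for $k^*=T$ and $k^*=\tau+T$, and put
$$H^2=\int\Big(\sqrt{d\bar{\mathbb P}_0}-\sqrt{d\bar{\mathbb P}_\tau}\Big)^2 .$$
Under these two laws, a centered equivariant estimator $\psi$ has means that differ by $\tau$, and variances of at most $\mathbb E_0\psi^2+N^2$. Subtracting the midpoint of the means and applying the Cauchy-Schwarz inequality gives $\tau^2\le4H^2(\mathbb E_0\psi^2+N^2+\tau^2/4)$. Therefore
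$$R_u\ge\frac{\tau^2}{4H^2}-\frac{\tau^2}4-N^2. \tag{17}$$

The distance $H$ is a continuous function of the Gram matrix of the finitely many mean differences involved. By (12), we may use ideal readings as $\zeta\to1$. Next, delete $T$ from the change time of the level sensors, and delete $hT$ from the dial phases. Since $T<N$, this changes each law by $o(1)$ in total variation as $h\to0$.

The level sensors and the different gates are now independent. The two hypotheses differ only by the delay $\tau$ in the level sensors and by a rotation $h\tau$ of every dial. By part 2 of Lemma 2, the shut gates have asymptotically the same law under both hypotheses as $K\to\infty$. The remaining observations are Gaussian, and in the limit the squared distance between their means is at most
$$\Delta=\lambda^{1/6}\|u\|^2\delta+n^+\lambda\beta\delta^2=\beta n^+\lambda\delta^2\big(1+O(\lambda^{-1/6})\big).$$
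After the first three limits, $H^2$ is therefore at most $2(1-\mathrm e^{-\Delta/8})\le\Delta/4$. By (17), the lower limit of $\eta R_u$ is at least $\lambda\delta^2/\Delta-\lambda\delta^2/4$. This tends to $1/(\beta n^+)$ as $\lambda\to\infty$.

### E. Unbiased Privacy

In this part, open and shut are meant in the V sense. By (12), as $\zeta\to1$,
$$\rho(\tau)\to\mathrm e^{-\kappa^2\|u\|^2|\tau|/2}\prod_{\rm groups}\exp\big(-E(1-\langle\mathbf 1_0,O^\tau\mathbf 1_0\rangle)\big). \tag{18}$$
Introduce the following independent random variables.

- The variable $X_0$ is Cauchy with scale $\lambda^{1/6}\|u\|^2/2$.
- For each gate, $J_g$ is the difference of two independent Poisson variables with mean $\lambda\beta/2$.
- Each counter is *idle* with probability $\mathrm e^{-E}=K^{-u^\top Pu}$. We set $L_q=0$ if it is idle, and otherwise draw $L_q$ uniformly from $\mathbb Z_q$.

The factors in (18) are the characteristic functions of $hX_0$, $(h+\phi_g)J_g$ and $2\pi L_q/q$. Their product is thus the characteristic function of the angle
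$$\Theta=h\Big(X_0+\sum_gJ_g\Big)+\Xi,\qquad\Xi=2\pi\sum_g\sum_{q\text{ in }g}\frac{L_q+J_g}{q}.$$
The first factor in (18) dominates $\rho$, so the densities in Lemma 1 converge in $C^1$. The limit is positive because of the Cauchy term. Hence $V_u\to I(\Theta)$ as $\zeta\to1$.

*Upper bound.* Let $\mathcal A$ be the event that no counter of an open gate is idle. A union bound shows that $\mathbb P(\mathcal A^c)\to0$ as $K\to\infty$.

Given $\mathcal A$, the residues $L_q+J_g$ of the open gates are uniform and independent of $X_0$, of all the $J_g$, and of the other counters. So $\Theta$ is the sum of
$$\Theta_0=h\Big(X_0+\sum_{g\text{ open}}J_g\Big)$$
and an independent angle. Given $\mathcal A^c$, it is the sum of $hX_0$ and an independent angle. Convexity gives
$$I(\Theta)\le I(\Theta_0)+\mathbb P(\mathcal A^c)\,I(hX_0).$$

Here $I(hX_0)$ is the unbiased privacy of the level sensors alone, so $h^2I(hX_0)$ is bounded by (15). The second term, multiplied by $\eta$, therefore vanishes as $K\to\infty$. The first term is the limit as $\zeta\to1$ of the unbiased privacy of the plain model with $n^-$ dials. By (16), $\limsup\eta V_u\le1/(\beta n^-)$.

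*Lower bound.* By the Chinese remainder theorem, $\Xi$ determines all the residues $(L_q+J_g)\bmod q$. Select one shut lock in each shut gate $g$. Let $\hat J_g$ be the representative in $[-\sqrt{\log K},\sqrt{\log K}]$ of the first residue of this lock that has one, and let $\hat J_g=0$ if none does.

As $K\to\infty$, with probability tending to one, some counter of this lock is idle and $|J_g|\le\sqrt{\log K}$. The probability that any non-idle counter of the lock gives a residue in the interval is at most $(2\sqrt{\log K}+1)/\log K$. Hence $\mathbb P(\hat J_g=J_g)\to1$. Write $\hat J(\Xi)=\sum_{g\text{ shut}}\hat J_g$.

For $\varphi_0\in C^1_c(\mathbb R)$, define a periodic function by
$$\varphi(\xi+hx)=\frac1{h\sqrt\lambda}\,\varphi_0\Big(\frac{x-\hat J(\xi)}{\sqrt\lambda}\Big),\qquad\xi\in\tfrac{2\pi}N\mathbb Z,\quad|hx|\le\tfrac\pi N .$$
This function is $C^1$ for small $h$. Also, $|h(X_0+\sum_gJ_g)|<\pi/N$ with probability tending to one as $h\to0$. Inserting $\varphi$ into (5) gives
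$$\liminf_{h\to0}\eta I(\Theta)\ge2\,\mathbb E\varphi_0'(X)-\mathbb E\varphi_0(X)^2,\qquad X=\frac{X_0+\sum_gJ_g-\hat J(\Xi)}{\sqrt\lambda}.$$
As $K\to\infty$, the shut gates cancel from $X$. As $\lambda\to\infty$, the Cauchy term vanishes and $X$ converges in law to $\mathcal N(0,\beta n^+)$. Letting $\varphi_0$ approximate $x/(\beta n^+)$ gives $\liminf\eta V_u\ge1/(\beta n^+)$. This proves (13).

### F. The Chapman-Robbins Bound

Because of the level sensors, the terms of (2) tend to zero as $\tau\to\infty$, uniformly in $\zeta$. We may therefore let $\zeta\to1$ term by term. Write $x=h\tau$.

If $N$ does not divide $\tau$, some counter adds $2u^\top Pu\log K$ to $D_u(\tau)$. The corresponding term of $\eta\mathcal B_u$ is then at most
$$\lambda K^{-2u^\top Pu}\sup_{x>0}\frac{x^2}{\exp(\lambda^{1/6}\|u\|^2x)-1},$$
which tends to zero as $K\to\infty$, uniformly in $h$ and $\tau$.

If $N$ divides $\tau$, then
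$$D_u(\tau)=\|u\|^2\big(\lambda^{1/6}x+2\lambda(1-\cos x)\big),$$
exactly as in the plain model with $G$ dials. These terms are bounded by the limiting equivariant privacy of that model, so (16) gives $\limsup\eta\mathcal B_u\le1/(\beta G)=\|u\|^{-2}$. A multiple $\tau$ of $N$ with $h\tau\to\lambda^{-2/3}$ gives the matching lower limit. This proves the last claim of Part B, and with it Theorem 2. ∎
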